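# The Price of Advantage Weighting: Exact Limits for Per-Step Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline analysis of Guided Pivotal Optimization (GPO) identifies per-step DPO with the policy that reweights each reasoning step by $\exp(A/\beta)$, where $A$ is the advantage under the reference policy. We determine how far this update can be improved. We assume deterministic transitions, binary terminal rewards and exact advantages, and take the worst case over tasks of all horizons.

Suppose the success probability must be raised from $p$ to $q$. Among all rules that see only the position, reference probabilities and advantages of the current step, the smallest worst-case KL divergence from the reference policy is exactly
$$\frac{\theta(q-p)}4,\qquad\text{where}\quad \frac{1-e^{-\theta p}}{1-e^{-\theta}}=q.$$
For fixed $q$ this is of order $1/p$, while trajectory-level DPO needs only order $\ln(1/p)$. The optimum is attained by the weight $\theta A/(1-e^{-\theta A})$, which has the same success probability on every task with the given $p$.

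We also find the exact worst-case success probability of per-step DPO, after any number of rounds. Finally, for $T$ rounds of continuous weights with positive slope at zero, the optimal KL cost for fixed $q$ and small $p$ is $\Theta(T(p^{-1/T}-1))$.

## 1 Introduction

A reasoning trajectory receives a single reward, although only a few of its steps may have decided the outcome. Step-level fine-tuning methods therefore score each step by its advantage. GPO, due to Yu, Cheng, Wu and Xing [1], is one such method. Its offline guarantee [1, Theorem 5.3], which follows Setlur et al. [2], says that per-step DPO with advantage-based preferences returns
$$\pi(a\mid s)\ \propto\ \pi_{\rm ref}(a\mid s)\,\exp\big(A^{\pi_{\rm ref}}(s,a)/\beta\big).\tag{1}$$

That theorem identifies a policy without saying how good it is. It leaves open how often (1) succeeds, how far it moves from $\pi_{\rm ref}$, and whether another use of the advantages would do better.

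In this paper we answer these questions in the worst case, for binary rewards, deterministic transitions and exact advantages. The obstacle is that an advantage does not reveal the value from which it is measured. A loss of $p$ is fatal at a state of value $p$ and nearly harmless at a state of value $1/2$. A rule that cannot tell these states apart must intervene equally at both.

Our contributions are as follows.

- **A sharp lower bound.** Every rule that uses only the advantages, reference probabilities and position of the current step pays worst-case KL at least $\theta(q-p)/4$. For fixed $q$ and small $p$, this is exponential in the cost of trajectory-level DPO.
- **An optimal weight.** Replacing the exponential in (1) by $\theta A/(1-e^{-\theta A})$ attains this bound for every $0<p<q<1$.
- **The exact behavior of per-step DPO.** We find the infimum and supremum of its success probability. For $q=1/2$ and small $p$, its worst-case KL at the best temperature is about $4.7$ times the optimum.
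- **The value of further rounds.** For continuous weights with positive slope at zero, fixed $q$ and small $p$, $T$ rounds cost $\Theta(T(p^{-1/T}-1))$. Matching the order of trajectory-level DPO thus takes $\Theta(\ln(1/p))$ rounds.

## 2 Related Work

**Advantage-weighted learning.** Exponential weights appear in MARWIL [4], AWR [5] and controlled decoding [7]. Critic regularized regression [6] also uses indicator weights. Wang et al. [4] show that reweighting by an increasing function of the advantage cannot lower the value.

The closest earlier result is due to Zhou et al. [8]. They give small examples in which exponential tilting by $Q^{\pi_{\rm ref}}$ has lower reward or higher KL than the regularized optimum. The two-step example in Theorem 1(iii) is in the same spirit. Their examples concern one update rule. Our lower bound covers every advantage-only rule and is attained.

**Repeated updates and resets.** Iterating (1) gives the tabular natural policy gradient method. Its known rates involve the effective horizon or instance-dependent constants [10, 11]. For binary rewards and deterministic transitions, we obtain its exact worst-case curve given the initial success probability. Samanta et al. [12] analyze resets to improvable states. Their question is the sample cost of an update, while ours is the quality of an exact update.

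**Borrowed tools.** The map $p\mapsto(1-e^{-\theta p})/(1-e^{-\theta})$ is the gambler's ruin formula, and also Kimura's fixation probability [13]. The function $z/(1-e^{-z})$ occurs in population genetics and in the Scharfetter–Gummel scheme [14], where it makes exponential profiles exact. We know of no earlier use of it as an advantage weight. Theorem 1 uses Burkholder's special-function method [15]. Extremal martingales that drift and then jump once also arise in the work of Hobson and Klimmek [16].

## 3 Preliminaries

**Tasks.** A task is a finite tree of depth $H$, rooted at a prompt $s_0$. Nodes are prefixes and edges are reasoning steps. The policy $\pi_{\rm ref}$ gives every edge positive probability, and each leaf has a reward $r\in\{0,1\}$. States with a single action are allowed.

Let $V^\pi(s)$ be the success probability of $\pi$ from $s$. Put $Q^\pi(s,a)=V^\pi(sa)$ and $A^\pi=Q^\pi-V^\pi$. Without a superscript, these refer to $\pi_{\rm ref}$. Write $J(\pi)=V^\pi(s_0)$, and call $p=J(\pi_{\rm ref})\in(0,1)$ the *base rate*. At every state and along every trajectory, respectively,
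$$\sum_a\pi(a\mid s)A^\pi(s,a)=0,\qquad \sum_{h=0}^{H-1}A^\pi(s_h,a_h)=r-J(\pi).\tag{2}$$

A finitely branching $H$-step martingale that ends in $\{0,1\}$ defines a task, so we describe examples by how their values move. The divergence between trajectory laws is
$$\mathrm{KL}(\pi)=\mathbb E_\pi\sum_h \mathrm{KL}\big(\pi(\cdot\mid s_h)\,\|\,\pi_{\rm ref}(\cdot\mid s_h)\big).$$

**Trajectory-level preference optimization.** Fix a target $q\in(p,1)$. By data processing, any policy with $J(\pi)\ge q$ has
$$\mathrm{KL}(\pi)\ge \mathrm{kl}(q\|p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
The DPO solution $\pi(y)\propto\pi_{\rm ref}(y)e^{r(y)/\beta}$ of [3] attains this bound for a suitable $\beta$. For fixed $q$, it costs $q\ln(1/p)+O(1)$.

**Advantage-only rules.** An *advantage-only rule* computes $\pi(\cdot\mid s_h)$ as an arbitrary function of
$$H,\qquad h,\qquad \pi_{\rm ref}(\cdot\mid s_h),\qquad A(s_h,\cdot).$$
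The function may be designed with knowledge of $p$ and $q$. The class includes (1), indicator and rank weights, variance-normalized advantages, and position-dependent temperatures.

A rule *guarantees $q$* if $J(\pi)\ge q$ on every task with base rate $p$. Define
$$K^*(p,q)=\inf_{\text{rules guaranteeing }q}\ \ \sup_{\text{tasks with base rate }p}\mathrm{KL}(\pi).$$

**Weight functions.** A *weight function* is a continuous $w:[-1,1]\to[0,\infty)$ that is positive on $[0,1]$ and has $w(0)=1$. It is *regular* if $w'(0)$ exists and is positive. A $T$-round scheme sets $\pi_0=\pi_{\rm ref}$ and
$$\pi_t(a\mid s)\propto\pi_{t-1}(a\mid s)\,w_t\big(A^{\pi_{t-1}}(s,a)\big),\qquad t=1,\dots,T.\tag{3}$$
The normalizer is positive because some action in the support has nonnegative advantage. Define $K_T(p,q)$ as $K^*$ was defined, but over $T$-round schemes with regular weights and with cost $\mathrm{KL}(\pi_T)$.

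## 4 Method

Put
$$m(z)=\frac{z}{1-e^{-z}},\qquad m(0)=1,\qquad \kappa_\theta(x)=\frac{1-e^{-\theta x}}{1-e^{-\theta}}.$$
The function $\kappa_\theta$ is the distribution function of the density proportional to $e^{-\theta x}$ on $[0,1]$. Hence $\kappa_\theta(p)$ increases continuously and strictly from $p$ to $1$ as $\theta$ runs over $(0,\infty)$. Let $\theta(p,q)$ be the solution of $\kappa_\theta(p)=q$.

> **Algorithm 1: Advantage weighting with the Kimura weight**
>
> **Input:** $\pi_{\rm ref}$, its advantages $A$, and $\theta>0$. To reach a target $q$, take $\theta=\theta(p,q)$.
>
> **Output:** $\pi(a\mid s)\propto\pi_{\rm ref}(a\mid s)\,m(\theta A(s,a))$.

This policy maximizes the weighted log-likelihood of [1, Theorem 5.3] once $\exp(A/\beta)$ is replaced by $m(\theta A)$.

The weight is chosen so that
$$m(\theta A)\,(1-e^{-\theta A})=\theta A.$$
The right side has mean zero under $\pi_{\rm ref}$, whatever the distribution of advantages. As a result, $e^{-\theta V(s_h)}$ is a martingale under the new policy on every task.

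Near zero, $m(\theta A)$ agrees with $e^{\theta A/2}$ to first order. Compared with that exponential, it suppresses large losses more strongly and rewards large gains only linearly.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Per-step DPO

Write $\lambda=1/\beta$, and let $\pi_\lambda$ be the policy (1). For real $\lambda$, define
$$u_\lambda(x)=\exp\Big(-\int_x^1\frac{e^{-\lambda t}}{t}\,dt\Big),\qquad u_\lambda(0)=0.$$

**Theorem 1.** *Let $\lambda>0$, and let tasks range over all those with base rate $p$.*

*(i) $\inf J(\pi_\lambda)=u_\lambda(p)$ and $\sup J(\pi_\lambda)=1-u_{-\lambda}(1-p)$.*

*(ii) For the scheme (3) with $w_t(a)=e^{\lambda_ta}$ and all $\lambda_t>0$,*
$$\inf J(\pi_T)=u_{\lambda_T}\circ\cdots\circ u_{\lambda_1}(p).$$

*(iii) $\mathrm{KL}(\pi_\lambda)\le\lambda(1-p)$. If $\lambda\ge1$ and $\lambda e^{-\lambda(1-p)}\le p$, some task has $\mathrm{KL}(\pi_\lambda)\ge\lambda(1-p)-\ln(2e\lambda)$.*

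The infima are approached on a familiar task: all $H$ steps must be right, and each is right with probability $p^{1/H}$.

When $\lambda\to\infty$ and $\lambda p\to0$, we have $u_\lambda(p)\sim e^{\gamma_E}\lambda p$, where $\gamma_E$ is Euler's constant. Per-step DPO therefore multiplies small odds of success by only about $1.78/\beta$ in the worst case. Trajectory-level DPO multiplies them by $e^{1/\beta}$.

### 5.2 The best advantage-only update

**Theorem 2.** *(i) On every task, the output of Algorithm 1 satisfies*
$$J(\pi)=\kappa_\theta(p),\qquad \mathrm{KL}(\pi)\le\frac\theta4\big(J(\pi)-p\big).$$
*Moreover, every trajectory $y$ satisfies $\ln\frac{\pi(y)}{\pi_{\rm ref}(y)}\le\frac\theta2(r(y)-p)$.*

*(ii) Suppose $w$ is an everywhere positive weight function whose one-round success probability depends on the task only through its base rate. Then $w(a)=m(\theta a)$ for some real $\theta$.*

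The next theorem is the matching lower bound.

**Theorem 3.** *Fix an advantage-only rule, $p,\delta\in(0,1)$, $\theta>0$, and an integer $N$ with $p+1/N\le1$. There is a task with base rate $p$, horizon $2\lceil N^2/\delta\rceil+2$, and at most two actions per state, on which either*
$$J(\pi)\le\kappa_\theta(p+1/N)+\delta$$
*or*
$$\mathrm{KL}(\pi)\ge\frac N2\tanh\Big(\frac{\theta}{2N}\Big)\Big(J(\pi)-p-\frac1N-\delta\Big).$$

**Corollary 4.** *For all $0<p<q<1$,*
$$K^*(p,q)=\frac{\theta(p,q)\,(q-p)}4,$$
*and Algorithm 1 attains this value. For fixed $q$ and $p\to0$,*
$$K^*(p,q)\sim\frac{q}{4p}\ln\frac1{1-q}.$$
*In this regime, for each fixed $\varepsilon>0$, tasks of horizon $O(p^{-2})$ already force KL at least $(1-\varepsilon)K^*(p,q)$.*

In summary, a better use of the advantages improves (1) by a constant factor. No such change removes the exponential gap to trajectory-level DPO.

### 5.3 Several rounds

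**Theorem 5.** *Let $w_1,\dots,w_T$ be regular weights. Put*
$$\theta_t=2w_t'(0),\qquad p_0=p,\qquad p_t=\kappa_{\theta_t}(p_{t-1}),\qquad S=\sum_{t=1}^T\theta_t(p_T-p_{t-1}).$$

*(i) For every $\varepsilon>0$, some task with base rate $p$ has $|J(\pi_T)-p_T|\le\varepsilon$ and $\mathrm{KL}(\pi_T)\ge S/4-\varepsilon$.*

*(ii) If $w_t(a)=m(\theta_ta)$ for all $t$, then every task with base rate $p$ has $J(\pi_T)=p_T$ and $\mathrm{KL}(\pi_T)\le S/2$.*

*(iii) If $2p<q<1$, then*
$$\frac q8\,T\Big[\Big(\frac q{2p}\Big)^{1/T}-1\Big]\ \le\ K_T(p,q)\ \le\ T\Big[\Big(\frac{q(1-p)}{p(1-q)}\Big)^{1/T}-1\Big].$$

Thus any regular scheme can be replaced by Kimura weights without lowering its guaranteed success probability, and with at most twice its worst-case KL.

For fixed $q$ and small $p$, both bounds in (iii) have order $T(p^{-1/T}-1)$, uniformly in $T$. Hence $\Theta(\ln(1/p))$ rounds are necessary and sufficient for a KL cost of $O(\ln(1/p))$.

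## 6 Numerical Comparison

We evaluate the formulas at $q=1/2$. By Theorem 1(i), per-step DPO guarantees this target exactly when $u_\lambda(p)\ge1/2$. As $p\to0$, the smallest such $\lambda$ is asymptotic to $c/p$, where
$$\int_c^\infty\frac{e^{-t}}t\,dt=\ln2,\qquad c\approx0.406.$$
Theorem 1(iii) then gives its worst-case KL.

| Update | Worst-case KL as $p\to0$ | At $p=10^{-3}$ |
|---|---|---|
| Per-step DPO, best $\beta$ | $\sim c/p$ | about 400 |
| Best advantage-only rule (Algorithm 1) | $\sim(\ln2)/(8p)\approx0.087/p$ | 86.5 |
| Trajectory-level DPO | $\sim\frac12\ln(1/p)$ | 2.76 |

## 7 Discussion and Limitations

The gap comes from discarding the baseline $V(s)$. The step-level rule
$$\pi(a\mid s)\propto\pi_{\rm ref}(a\mid s)\big(1+(e^{1/\beta}-1)Q(s,a)\big)$$
reproduces trajectory-level DPO in one round. This is the familiar conditioning formula behind methods such as FUDGE [9]. GPO already estimates $Q$ to form its advantages, so it has access to the missing information.

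Our results concern exact updates over unrestricted policies, as does [1, Theorem 5.3]. They do not account for the cost of estimating small values, and they do not contradict GPO's empirical gains.

The lower bounds are worst-case statements whose horizons grow as $p$ decreases. Theorem 3 does not cover rules that infer the value from the text or from earlier advantages. Theorem 5 covers only regular weights, and it leaves a factor of two open when $T\ge2$.

## 8 Conclusion

For binary rewards and deterministic transitions, one exact advantage-only update has minimax KL cost $\theta(p,q)(q-p)/4$, and the weight $\theta A/(1-e^{-\theta A})$ attains it. Reaching the logarithmic cost of trajectory-level optimization requires more information than the current step's advantages or, with regular weights, logarithmically many rounds.

## Appendix A: Theory

We first collect the properties of $m$ that the proofs use.

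**Lemma 1.** *The function $m$ is positive and strictly increasing, and $m(z)=z+m(-z)$. For every real $z$,*
$$1+z/2\le m(z)\le e^{z/2},\tag{4}$$
$$m(z)\ln m(z)-m(z)+1\le\tfrac z4\big(m(z)-1\big).\tag{5}$$

**Proof.** Positivity and monotonicity follow from $1/m(z)=\int_0^1e^{-zt}dt$, and the identity is a direct computation. With $t=z/2$,
$$m(z)=t+t\coth t=e^t\,\frac{t}{\sinh t},$$
which gives (4).

For (5), we first show that every $y>0$ satisfies
$$y^3\ln y^3-y^3+1\le\tfrac32(y-1)(y^3-1).\tag{6}$$
After division by $y^3$, this says that $G(y)=\frac12(1-y^{-3})(3y-1)-3\ln y$ is nonnegative. That holds because $G(1)=0$ and
$$G'(y)=\frac{3(y-1)^3(y+1)}{2y^4}.$$

Now take $y=m(z)^{1/3}$. The sign of $m(z)-1$ is that of $z$. So (5) follows from (6) once we show that $y\le1+z/6$ for $z\ge0$ and $y\ge1+z/6$ for $z<0$.

For $z\ge0$, the standard bound $t\coth t\le1+t^2/3$ gives
$$m(z)\le1+z/2+z^2/12\le(1+z/6)^3.$$

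For $z\le-6$ there is nothing to prove. For $z=-s$ with $0<s<6$, we need
$$\sum_{k\ge0}\frac{s^k}{(k+1)!}=\frac{e^s-1}s\ \le\ (1-s/6)^{-3}=\sum_{k\ge0}\binom{k+2}2\frac{s^k}{6^k}.$$
The constant terms agree. The ratios of successive coefficients are $1/(k+2)$ on the left and $(k+3)/(6(k+1))$ on the right. The second is at least the first, since $(k+2)(k+3)-6(k+1)=k(k-1)\ge0$. ∎

### A.1 Per-step DPO

**Lemma 2.** *Let $\lambda\ne0$ and $u=u_\lambda$. For $x\in(0,1)$ and $y\in[0,1]$,*
$$e^{\lambda(y-x)}\big(u(y)-u(x)\big)\ge u'(x)(y-x).$$

**Proof.** Put $\varphi(t)=(1-e^{-\lambda t})/t$ and $v(x)=u(x)/x=\exp\int_x^1\varphi$. Then $v'=-\varphi v$ and $u'(x)=v(x)e^{-\lambda x}$. The claim becomes
$$y\,v(y)-x\,v(x)\ge v(x)e^{-\lambda y}(y-x).$$
This is an equality at $y=0$. For $y>0$, it is equivalent to $F(x)\le F(y)$, where
$$F(x)=v(x)\big[1-(y-x)\varphi(y)\big].$$

Differentiating gives
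$$F'(x)=v(x)\varphi(x)\varphi(y)\big[\psi(x)-\psi(y)\big],\qquad \psi(t)=\frac1{\varphi(t)}-t=\frac{m(-\lambda t)}\lambda.$$
For either sign of $\lambda$, the product $\varphi(x)\varphi(y)$ is positive and $\psi$ is decreasing. Hence $F$ is maximized at $x=y$. ∎

**Proof of Theorem 1.** *(i)* We show that $\inf J(\pi_\lambda)=u_\lambda(p)$ for every $\lambda\ne0$. The formula for the supremum then follows by replacing $r$ with $1-r$, which reverses all advantages.

At a state of value $x\in(0,1)$, apply Lemma 2 with $y=Q(s,a)$ and average over $a\sim\pi_{\rm ref}$. The right side averages to zero by (2). Therefore
$$\mathbb E_{a\sim\pi_\lambda}\,u_\lambda(Q(s,a))\ge u_\lambda(V(s)).$$
At states of value $0$ or $1$, the value stays constant. So $u_\lambda(V(s_h))$ is a submartingale under $\pi_\lambda$. Its final value is $r$, which gives $J(\pi_\lambda)\ge u_\lambda(p)$.

For sharpness, consider a *chain* with values $p=x_0<\dots<x_H=1$. From $x_i$, the value moves to $x_{i+1}$ with probability $x_i/x_{i+1}$, and otherwise to $0$. Put $\epsilon_i=x_{i+1}/x_i-1$. Under $\pi_\lambda$, the probability of moving up is
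$$\big(1+\epsilon_ie^{-\lambda x_{i+1}}\big)^{-1}.\tag{7}$$
As $\max_i\epsilon_i\to0$,
$$-\ln J(\pi_\lambda)=\sum_i\ln\big(1+\epsilon_ie^{-\lambda x_{i+1}}\big)=\int_p^1\frac{e^{-\lambda t}}t\,dt+o(1).$$
The error is uniform for $p$ bounded away from zero. The choice $x_i=p^{1-i/H}$ with $H\to\infty$ proves (i).

*(ii)* The lower bound follows by induction from (i), since each $u_\lambda$ is increasing. By (7), updating a chain with $\lambda>0$ produces another chain, whose $\epsilon_i$ are no larger and whose base rate is no smaller. The sharpness calculation therefore applies in every round. Continuity of the maps $u_{\lambda_t}$ gives the stated composition in the limit.

*(iii)* By Jensen's inequality and (2), each normalizer in (1) is at least one. Thus $\ln(\pi_\lambda(y)/\pi_{\rm ref}(y))\le\lambda(r-p)$, which gives the upper bound.

For the example, put $\epsilon=\lambda e^{-\lambda(1-p)}$. The first step moves to value $1$ with probability $\epsilon$, and otherwise to $(p-\epsilon)/(1-\epsilon)\le p$. A second step determines the reward. Under $\pi_\lambda$, the first action has probability at least $\lambda/(\lambda+1)$. Since binary entropy is at most $\ln2$,
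$$\mathrm{KL}(\pi_\lambda)\ge\frac\lambda{\lambda+1}\ln\frac1\epsilon-\ln2\ge\lambda(1-p)-\ln\lambda-1-\ln2.\qquad∎$$

### A.2 The best advantage-only update

**Proof of Theorem 2.** *(i)* Fix a state, and let $\mathbb E_0$ denote the average over $a\sim\pi_{\rm ref}$. Write $W=m(\theta A)$ and $Z=\mathbb E_0W$. By (2),
$$\mathbb E_\pi[1-e^{-\theta A}]=\frac{\theta\,\mathbb E_0A}Z=0.$$
So $e^{-\theta V(s_h)}$ is a martingale under $\pi$, and $\mathbb E_\pi e^{-\theta r}=e^{-\theta p}$. As $r$ is binary, this says that $J(\pi)=\kappa_\theta(p)$.

Using $Z\ln Z\ge Z-1$, then (5), and then $\mathbb E_0A=0$, the divergence at this state is
$$\frac{\mathbb E_0[W\ln W]-Z\ln Z}Z\le\frac{\mathbb E_0[W\ln W-W+1]}Z\le\frac\theta4\,\frac{\mathbb E_0[(W-1)A]}Z=\frac\theta4\,\mathbb E_\pi A.$$
Summing along a $\pi$-trajectory and using (2) gives the KL bound.

Finally, (4) gives $Z\ge1$ and $\ln W\le\theta A/2$. Summing along any trajectory gives the last claim.

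*(ii)* Let $g(x)$ be the success probability at base rate $x$, with $g(0)=0$ and $g(1)=1$. For $0\le y<x<y'\le1$, consider a task whose first step moves from value $x$ to $y$ or $y'$. The two subtrees are themselves tasks, so
$$(y'-x)\,w(y-x)\big(g(y)-g(x)\big)+(x-y)\,w(y'-x)\big(g(y')-g(x)\big)=0.$$
It follows that
$$c(x):=w(y-x)\,\frac{g(y)-g(x)}{y-x}$$
does not depend on $y\ne x$. Taking $y=0$ shows that $c(x)>0$, and letting $y\to x$ shows that $g'(x)=c(x)$.

Exchanging $x$ and $y$ gives $c(y)/c(x)=w(x-y)/w(y-x)$ on $(0,1)$. Thus $\ln c$ is continuous, and its increments depend only on $y-x$. Hence $c(x)=c_0e^{-\theta x}$ for some real $\theta$. For $0<|a|<1$, choose $x$ with $x,x+a\in(0,1)$. Then
$$w(a)=\frac{a\,c(x)}{g(x+a)-g(x)}=\frac a{\int_0^ae^{-\theta t}dt}=m(\theta a).$$
Continuity covers the remaining points. ∎

For the lower bounds, put $\eta=1/N$. A *walk with bias $b$* moves up by $\eta$ with probability $(1+b)/2$ and down by $\eta$ otherwise. It starts on the grid $\{0,\eta,\dots,1\}$ and stops at $0$ or $1$.

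**Lemma 3.** *A walk whose biases are nonnegative, possibly varying with time, is still running after $M$ steps with probability at most $N^2/M$.*

**Proof.** At position $x$, a step with bias $b\ge0$ increases $x^2$ by $\eta^2+2xb\eta\ge\eta^2$ in expectation. Since $x^2\le1$, the expected number of steps is at most $N^2$. Apply Markov's inequality. ∎

**Proof of Theorem 3.** Put $M=\lceil N^2/\delta\rceil$, $H=2M+2$ and $b=\tanh(\theta\eta/2)$.

For $h=1,\dots,2M$, give the rule the input with reference probabilities $(\frac12,\frac12)$ and advantages $(\eta,-\eta)$. Let $(1+b_h)/2$ be the probability that it assigns to the first action. There is a set $I$ of $M$ positions such that either $b_h\le b$ throughout $I$, or $b_h>b$ throughout $I$.

Construct the task as follows.

1. At position $0$, the value moves from $p$ to one of the neighboring grid points, with mean $p$. It stays put if $p$ is on the grid.
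2. At each position in $I$, a value in $(0,1)$ moves by $\pm\eta$ with equal probabilities.
3. At position $2M+1$, a value $x\in(0,1)$ becomes reward $1$ with probability $x$, and reward $0$ otherwise.

All other states have a single action. Under $\pi$, the value follows an $M$-step walk $X$ with biases $(b_h)_{h\in I}$. However the rule treats position $0$, we have $X_0\le p+\eta$.

*Case 1: all biases in $I$ are at most $b$.* Let $Y$ be a walk from $X_0$ with constant bias $b$. Couple the two so that, while both are running, $Y$ moves up whenever $X$ does. If $Y$ stops at $0$ within $M$ steps, so does $X$.

Since $(1-b)/(1+b)=e^{-\theta\eta}$, the process $e^{-\theta Y}$ is a martingale. Hence $Y$ eventually stops at $1$ with probability $\kappa_\theta(X_0)$. Lemma 3 gives
$$J(\pi)\le\kappa_\theta(p+\eta)+\delta.$$

*Case 2: all biases in $I$ exceed $b$.* By Pinsker's inequality, a walk step at position $h$ has divergence at least
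$$\frac{b_h^2}2\ge\frac b{2\eta}\cdot b_h\eta.$$
Here $b_h\eta$ is the expected increase of $X$ in that step. All other steps have nonnegative divergence, so
$$\mathrm{KL}(\pi)\ge\frac b{2\eta}\,\mathbb E_\pi[X_M-X_0].$$
Lemma 3 gives $J(\pi)\le\mathbb E_\pi X_M+\delta$. Together with $X_0\le p+\eta$, this is the second alternative. ∎

**Proof of Corollary 4.** Theorem 2 gives the upper bound.

For the lower bound, take a rule that guarantees $q$, and any $0<\theta<\theta(p,q)$. For large $N$ and small $\delta$, we have $\kappa_\theta(p+1/N)+\delta<q$. The second alternative of Theorem 3 must then hold. Letting $N\to\infty$ and $\delta\to0$ shows that the rule's worst-case KL is at least $\theta(q-p)/4$. Now let $\theta\uparrow\theta(p,q)$.

For fixed $q$, put $L=\ln(1/(1-q))$. Then $\theta(p,q)\sim L/p$, which gives the asymptotic formula.

For the horizon claim, fix a small $\alpha>0$, and take $\theta=(1-\alpha)L/p$ and $N=\lceil1/(\alpha p)\rceil$. Then
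$$\kappa_\theta(p+1/N)\le1-e^{-(1-\alpha^2)L}+o(1).$$
So a fixed $\delta\in(0,\alpha)$ excludes the first alternative for all small $p$. Since $\theta/(2N)\le\alpha L/2$, the second alternative gives KL at least $(1-O_q(\alpha))\,qL/(4p)$. The horizon is $O(p^{-2})$. ∎

### A.3 Several rounds

**Proof of Theorem 5.** *(i)* We analyze an untruncated walk first, and then pass to finite tasks.

Let $\pi_0$ be the fair walk on $\{0,\eta,\dots,1\}$, with reward equal to the endpoint. Each $\pi_t$ is described by its probability $\nu_t(x)$ of moving up and its value $V_t(x)$. Put
$$\Delta_t(x)=V_t(x+\eta)-V_t(x),\qquad D_t(x)=V_t(x+\eta)-V_t(x-\eta).$$
All asymptotics are as $N\to\infty$, uniformly in $x$, with the weights fixed.

*Values.* We show by induction that $\nu_t=\frac12+O(\eta)$ and $0<\Delta_t=O(\eta)$. Both hold for $t=0$. In round $t$, the two advantages are $(1-\nu_{t-1})D_{t-1}$ and $-\nu_{t-1}D_{t-1}$. Regularity of $w_t$ gives
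$$\ln\frac{\nu_t}{1-\nu_t}-\ln\frac{\nu_{t-1}}{1-\nu_{t-1}}=\Big(\frac{\theta_t}2+o(1)\Big)D_{t-1}.\tag{8}$$
Consequently $\nu_t=\frac12+O(\eta)$, and
$$\nu_t-\nu_{t-1}=\Big(\frac{\theta_t}8+o(1)\Big)D_{t-1}>0.\tag{9}$$

The walk under $\pi_t$ therefore stops in finite expected time. Its Bellman equation is
$$\nu_t(x)\Delta_t(x)=(1-\nu_t(x))\Delta_t(x-\eta).$$
Sum (8) over the grid points $\eta,\dots,x$. The corresponding values of $D_{t-1}$ sum to $2V_{t-1}(x)+O(\eta)$. So, for a constant $C_N>0$ independent of $x$,
$$\Delta_t(x)=C_N\,(1+o(1))\,e^{-\theta_tV_{t-1}(x)}\,\Delta_{t-1}(x).$$

Summing over $x$ gives a Riemann sum in the variable $V_{t-1}$, with mesh $O(\eta)$. The conditions $V_t(0)=0$ and $V_t(1)=1$ force $C_N\to m(\theta_t)$. Hence $0<\Delta_t=O(\eta)$, which completes the induction, and
$$V_t(x)=\kappa_{\theta_t}(V_{t-1}(x))+o(1).\tag{10}$$

*Divergence.* By Pinsker's inequality and (9), the divergence of $\pi_T$ from $\pi_0$ at $x$ is at least
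$$2(\nu_T-\nu_0)^2\ge2\sum_t(\nu_t-\nu_{t-1})(\nu_T-\nu_{t-1})\ge(1-o(1))\sum_t\frac{\theta_t}4\,D_{t-1}(\nu_T-\nu_{t-1}).$$
The nonnegative quantity $D_{t-1}(\nu_T-\nu_{t-1})$ is the expected increase of $V_{t-1}$ in one step of $\pi_T$. Summing until the walk stops, the total divergence from $x$ is at least
$$(1-o(1))\sum_t\frac{\theta_t}4\big(V_T(x)-V_{t-1}(x)\big).$$
By (10), at both grid points neighboring $p$ the success probability is $p_T+o(1)$ and the divergence is at least $S/4-o(1)$.

*Truncation.* Fix a large $N$. Form a finite task from the initial rounding step used in Theorem 3, then $M$ walk steps, and then its final reward step.

As $M\to\infty$, the policies and values at each fixed time and grid point converge to their untruncated versions. This follows by induction on $t$. Convergence of $\nu_{t-1}$ and $V_{t-1}$ gives convergence of $\nu_t$, because $w_t$ is continuous. That gives convergence of $V_t$, because the limiting walk stops almost surely.

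Step divergences are nonnegative, so by Fatou's lemma the limit inferior of the total divergence is at least its untruncated value. The rounding step only mixes the two neighboring grid points and adds nonnegative divergence. Taking $N$ and then $M$ large proves (i).

*(ii)* Apply Theorem 2(i) in each round, with $\pi_{t-1}$ as the reference policy. This gives $J(\pi_t)=p_t$ and
$$\ln\frac{\pi_T(y)}{\pi_0(y)}\le\sum_t\frac{\theta_t}2\big(r(y)-p_{t-1}\big).$$
Take the expectation under $\pi_T$.

*(iii)* By (i), a scheme that guarantees $q$ has $p_T\ge q$. Let $\tau\ge1$ be the first round with $p_\tau\ge q/2$. Lemma 1 gives $\kappa_\theta(x)\le m(\theta)x\le(1+\theta)x$, so
$$\prod_{t\le\tau}(1+\theta_t)\ge\frac q{2p}.$$
Append $T-\tau$ factors equal to one and apply the AM–GM inequality. This yields
$$\sum_{t\le\tau}\theta_t\ge T\big[(q/2p)^{1/T}-1\big].$$
For $t\le\tau$ we have $p_T-p_{t-1}\ge q/2$, and the other terms of $S$ are nonnegative. The lower bound now follows from (i).

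For the upper bound, use (4) and $(e^z-1)/z\ge1+z/2$ for $z>0$. They give
$$\frac{\kappa_\theta(x)}{1-\kappa_\theta(x)}=\frac x{1-x}\cdot\frac{e^{\theta x}-1}{\theta x}\cdot m\big(\theta(1-x)\big)\ge\Big(1+\frac\theta2\Big)\frac x{1-x}.$$
Let $R=q(1-p)/(p(1-q))$, and use the Kimura weight with $\theta=2(R^{1/T}-1)$ in every round. Then $p_T\ge q$, and (ii) gives $\mathrm{KL}(\pi_T)\le T\theta/2=T(R^{1/T}-1)$. ∎
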